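# Gradient projection and local region search has no computable iteration bound in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents lower bounds for Yang's gradient projection and local region search method, executed in exact arithmetic. Two fixed multiobjective linear programming problems are constructed, in which the utility is the sum of the objectives and the initial solution encodes the input of a counter machine. The first has five objectives. With the step sizes prescribed for linear problems, and whichever normal vectors are used, the method reaches the best compromise solution if the machine halts and converges to a nonoptimal solution otherwise. The second has a large but fixed number of objectives. However the step sizes and normal vectors are chosen, closing one per cent of the initial utility gap takes more iterations than the machine takes steps. If the machine halts, some choice reaches the optimum. Hence no rule for these choices makes the method convergent on all linear problems, and the length of the shortest successful run has no computable bound. In contrast, for a linear problem with $k$ objectives and a linear utility, $k-1$ iterations suffice if the weights and the optimal solution of the auxiliary problem may also be chosen.

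*Keywords:* Multiobjective linear programming; Interactive methods; Gradient projection; Lower bounds; Undecidability

## 1. Introduction

Many interactive methods for multiobjective optimisation improve a solution by using local information about the utility function of the decision maker (DM). Geoffrion's method [5] uses marginal rates of substitution, and the ISTM method [16] uses a classification of the objectives. Yang [15] combined the two ideas. The utility gradient is projected onto a tangent plane of the efficient frontier, the projection specifies which objectives may be sacrificed and in what proportions, and the linearised utility is maximised in the resulting local region. The DM thus sees the possible sacrifices in advance. The same projection was later used with a minimax subproblem [17].

Three guarantees are stated in [15, Section 3.3]. The solutions converge to a stationary solution. A multiobjective linear programming (MOLP) problem with a linear utility is solved in one iteration. A MOLP problem with a nonlinear utility needs at most $M\tau$ iterations, where $M$ is the number of constraints and $2^{-\tau}$ is the precision.

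However, the convergence argument rests on improvement at each iteration, which need not imply convergence to an optimum. Feasible direction methods can jam [14]. Coordinate minimisation can fail or cycle on convex piecewise linear problems [12,13], and its iterates need not converge even on smooth convex problems [1]. A single example of this kind would leave open whether the method can be repaired. Its step sizes are adjustable, and [15, Appendix A.2] allows any normal vector to be used at a nonsmooth point.

This paper shows that no such adjustment yields convergence, or any computable iteration bound, even for linear problems with a linear utility. The lower bound holds for rules that know the whole problem and plan the entire run in advance. For comparison, the simplex method can perform NP-hard and PSPACE-hard computations along its path [2,4], but the length of that path is bounded by the number of bases. Here a single fixed polytope supports universal computation.

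Two known ideas are used. Piecewise linear maps can simulate machines [9,11], and a difference of convex piecewise linear functions can be evaluated by a parametric linear programme [6]. The main new ingredients are a region that no step size or normal vector can leave, and a device that permanently closes the exit from this region if a step is too short for the simulation.

The method and a class of MOLP problems are described first. Section 3 treats the step sizes of [15], and Section 4 treats arbitrary step sizes. Section 5 shows that the lower bound disappears when the weights of the auxiliary problem are free. A small example follows in Section 6.

## 2. The auxiliary problem and a class of linear problems

### 2.1. Runs of the local region search

Consider the problem

$$\max\ F(X)=[f_1(X)\ \cdots\ f_k(X)]^{\mathrm T}\quad\text{s.t. } X\in\Omega, \tag{1}$$

where $F$ is linear and $\Omega$ is a polytope. A utility function $u$ of the objectives has positive partial derivatives, and a *best compromise solution* maximises it. A *normal vector* at an efficient solution $X$ is a nonzero $N\ge0$ such that $X$ maximises $N^{\mathrm T}F$ on $\Omega$. Up to scaling, these are the vectors given by [15, Theorem 3] wherever that theorem applies.

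Write $a^+=\max\{a,0\}$, componentwise for vectors. Let $\mathbf 1$ be the vector of ones and $e_i$ a unit vector. Given $\sigma=\nabla u(X)$, a normal vector $N$ and a step size $\alpha>0$, the method calculates

$$\mathrm dF=\sigma-\frac{\sigma^{\mathrm T}N}{N^{\mathrm T}N}N,\qquad \Delta f_i=\alpha(-\mathrm df_i)^+, \tag{2}$$

and solves the auxiliary problem

$$\max\ \sigma^{\mathrm T}F(X')\quad\text{s.t. } X'\in\Omega,\quad f_i(X')\ge f_i(X)-\Delta f_i,\quad i=1,\dots,k. \tag{3}$$

This is problem (20) of [15] with its auxiliary variables eliminated.

An objective is called *released* if $\mathrm df_i<0$ and *protected* otherwise. A step is *full* if the bounds on the released objectives hold throughout $\Omega$. Full steps are prescribed for the linear case in [15, Eq. (29)].

A *run* is a sequence $X^0,X^1,\dots$ in which $X^0$ is efficient and each $X^{t+1}$ is an optimal solution of (3) at $X^t$, for some normal vector and some step size. Its members are efficient because $\sigma>0$. Rejected trial steps are not counted. The perturbation used in [15] when $\mathrm dF\ge0$ will play no part, since some objective is released at every iteration analysed below.

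Unless stated otherwise, $u=f_1+\dots+f_k$. Then (2) becomes

$$\mathrm df_i=1-\frac{N_i}{\theta},\qquad \Delta f_i=\frac{\alpha}{\theta}(N_i-\theta)^+,\qquad \theta=\frac{\sum_jN_j^2}{\sum_jN_j}. \tag{4}$$

Thus objective $i$ is released exactly when $N_i$ exceeds the threshold $\theta$.

### 2.2. Problems generated by a convex function

A *polyhedral function* is a maximum of finitely many affine functions with rational coefficients. Let $W=\{w\in\mathbb R^m: w\ge w^-\}$, let $\Phi$ be a polyhedral function whose sublevel sets in $W$ are bounded, and let $L$ be a positive integer. Define a problem with $m+1$ objectives by

$$\Omega=\{(w,s): w\in W,\ \Phi(w)\le s\le10\},\qquad f_i=w_i\ \ (i\le m),\qquad f_{m+1}=-\sum_iw_i-Ls. \tag{5}$$

Here $u=-Ls$. An efficient solution has $s=\Phi(w)$ and will be identified with $w$. Along a run, $\Phi$ never increases.

Let $\partial_W\Phi(w)$ be the subdifferential of $\Phi$ restricted to $W$. Its members are convex combinations of the gradients of the active affine pieces, with components decreased arbitrarily where $w_i=w_i^-$.

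**Lemma 1.** *Suppose $w\in W$ and $\Phi(w)<10$.*

*(i) If $w$ is efficient, its normal vectors are, up to scaling, the nonnegative vectors*

$$N=(p+L^{-1}\mathbf 1,\ L^{-1}),\qquad p\in\partial_W\Phi(w). \tag{6}$$

*If $\partial_W\Phi(w)$ contains some $p\ge0$, then $w$ is efficient.*

*(ii) There is a constant $L_0$, depending only on $\Phi$, such that for $L\ge L_0$ every optimal solution of (3) minimises $\Phi$ over*

$$\{w'\in W:\ w_i'\ge w_i-\Delta f_i,\ i=1,\dots,m\}. \tag{7}$$

**Proof.** (i) Every $w_i$ can be increased within $\Omega$, so a normal vector has $N_{m+1}>0$. Scale it so that $N_{m+1}=1/L$, and put $p_i=N_i-1/L$. Then $N^{\mathrm T}F=p^{\mathrm T}w-s$, which is maximal at $(w,\Phi(w))$ exactly when $p\in\partial_W\Phi(w)$. If $p\ge0$, then $N>0$, which implies efficiency.

(ii) Hoffman's theorem [7] states that the $\ell_1$ distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

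Let $s^*$ be the minimum of $\Phi$ on (7). Apply the theorem to (7) together with $\Phi(w')\le s^*$. It gives a minimiser $w'$ with $\|w'-w\|_1\le L_0(\Phi(w)-s^*)$. For $L\ge L_0$, moving to $w'$ does not decrease $f_{m+1}$. Hence the bound on $f_{m+1}$ does not affect the optimal value of (3). □

## 3. A lower bound for the prescribed step sizes

### 3.1. A recurrence that simulates a machine

There is a two-counter machine for which it is undecidable, given an integer $\nu\ge0$, whether it halts from the counter values $(\nu,0)$ [10, Chapter 14]. Fix such a machine. By inserting idle steps, we may assume that it serves its counters alternately. A step depends on the state and on whether the served counter is zero. It chooses a new state and changes that counter by $-1$, $0$ or $1$, never making it negative.

The states are $1,\dots,J$. State $1$ is initial, and state $J>1$ is an absorbing halting state. Let $\operatorname{time}(\nu)$ be the number of steps before halting, possibly infinite.

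**Lemma 2.** *There are polyhedral functions $P,Q$ on $\mathbb R^3$, vanishing at $0$, such that $T=P-Q$ satisfies $T(-\mathbf 1)=-1$ and has the following property. From $\nu$ one can compute rational $a_0,a_1,a_2$ for which the sequence*

$$a_{t+3}=T(a_t,a_{t+1},a_{t+2})$$

*is nonincreasing, lies in $[-1,1/8]$, and satisfies:*

*(i) $0<a_t\le3\cdot8^{-t-1}$ for $t<h$, where $h\ge\operatorname{time}(\nu)+3$;*

*(ii) if the machine halts, then $a_t=-1$ for all large $t$;*

*(iii) if $a_t>-1$, then $0<a_t-a_{t+3}\le7(a_t-a_{t+1})$.*

**Proof.** Encode a state $i$ and a counter value $c$ by

$$C(i,c)=2+\frac{2i-2+2^{-c}}{2J}\in[2,3].$$

The cases $2^{-c}=1$ and $2^{-c}\in[0,1/2]$ place these codes in $2J$ disjoint closed intervals, some of which are single points.

Put $C_0=C(1,\nu)$ and $C_1=C(1,0)$. Let $C_{r+2}$ encode the state and the served counter after step $r+1$. It is determined by the counter in $C_r$ and the state in $C_{r+1}$. A step multiplies $2^{-c}$ by $2$, $1$ or $1/2$. Therefore, once the intervals containing $C_r$ and $C_{r+1}$ are specified, $C_{r+2}$ is a fixed affine function of $C_r$.

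Form the sequence

$$(b_t)=(1,C_0,C_1,\ 1,C_2,C_3,\ 1,\dots).$$

If $r$ is the first index for which $C_{2r+1}$ contains the halting state, put $h=3r+3$ and replace $b_h$ by $-1$. In that case $\operatorname{time}(\nu)\le2r\le h-3$. If there is no such index, put $h=\infty$. Define

$$a_t=8^{-t-1}b_t\quad(t\le h),\qquad a_{t+1}=\max\{2a_t,-1\}\quad(t\ge h).$$

This sequence is nonincreasing, lies in $[-1,1/8]$ and satisfies (i) and (ii). For $t<h$ we have $a_{t+1}\le3a_t/8$ and $a_{t+3}\ge-a_t/2$. For $t\ge h$, either $a_{t+1}=a_{t+3}=-1$, or $a_{t+1}=2a_t$ and $a_{t+3}\ge8a_t$. This proves (iii).

It remains to construct $T$. For $t+2<h$, the triple $(b_t,b_{t+1},b_{t+2})$ lies in one of finitely many boxes, with one entry equal to $1$ and the others in specified intervals. On each box $b_{t+3}$ is a linear function of the triple, since the entry $1$ supplies the constant term. This entry is also the smallest, so the cones generated by different boxes meet only at $0$.

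Rescale the coordinates by $1,1/8,1/64$. This gives cones $K$ and linear functions $\ell_K$ that produce $a_{t+3}$ from the three preceding terms. Add the half-space $\{\zeta:\zeta_3\le0\}$, with the function $2\zeta_3$. It too meets the other cones only at $0$.

Describe each $K$ by homogeneous rational inequalities, and let $d_K\ge0$ be their largest violation. For $K'\ne K$, compactness shows that $d_{K'}(\zeta)$ is at least a positive multiple of $\|\zeta\|$ on $K$. Thus, for a large integer $\Lambda$, the function $\max_{K'}(\ell_{K'}-\Lambda d_{K'})$ agrees with $\ell_K$ on every $K$. Let $T$ be the maximum of this function and $-1$. Then $T=P-Q$ with

$$Q=\Lambda\sum_Kd_K,\qquad P=\max\Big\{Q-1,\ \max_K\Big(\ell_K+\Lambda\sum_{K'\ne K}d_{K'}\Big)\Big\}.\qquad\square$$

### 3.2. A problem with five objectives

For $\zeta\in\mathbb R^3$ and $\zeta_4\in\mathbb R$, define the polyhedral function

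$$\psi(\zeta,\zeta_4)=\max\{\zeta_4+2Q(\zeta),\ 2P(\zeta)-\zeta_4\}=|\zeta_4-T(\zeta)|+P(\zeta)+Q(\zeta).$$

Choose a rational $\varepsilon>0$ so that $\varepsilon\psi$ and $\varepsilon(P+Q)$ have Lipschitz constants below $1/30$ in the maximum norm. For $x\in\mathbb R^4$, with the subscripts of $x$, $D$ and $e$ taken modulo $4$, put

$$D_j(x)=3x_j+\frac{x_{j+1}+x_{j+2}}{30}+\varepsilon\psi(x_j,x_{j+1},x_{j+2},x_{j+3}),\qquad D=\max_jD_j. \tag{8}$$

The function $D_j-3x_j$ vanishes at $0$ and has Lipschitz constant below $1/10$. Hence $D$ has bounded sublevel sets in $\{x\ge-\mathbf 1\}$, and $D_*=D(-\mathbf 1)$ lies in $[-3.1,-2.9]$.

Define $x^t$ by $x^t_{t+i}=a_{t+i}$ for $i=0,1,2,3$. Passing from $x^t$ to $x^{t+1}$ lowers the single coordinate $x_t$ from $a_t$ to $a_{t+4}$.

**Lemma 3.** *(i) If $x^t\ne-\mathbf 1$, every subgradient of $D$ at $x^t$ is within $1/10$ of $3e_t$ in each component.*

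*(ii) The point $x^t$ is the unique minimiser of $D$ subject to $x_{t+i}\ge a_{t+i}$, $i=0,1,2$. In particular, $D$ has a nonnegative subgradient at $x^t$.*

*(iii) The point $-\mathbf 1$ is the unique minimiser of $D$ subject to $x\ge-\mathbf 1$.*

**Proof.** (i) Cyclic shifts of $x^t$ differ by at most $a_t-a_{t+3}$ in the maximum norm. For $j\not\equiv t$, Lemma 2(iii) therefore gives

$$D_t(x^t)-D_j(x^t)\ge3(a_t-a_{t+1})-\tfrac1{10}(a_t-a_{t+3})>0.$$

Only $D_t$ is active, and the assertion follows.

(ii) We have $D\ge D_t$, with equality at $x^t$. This includes the case $x^t=-\mathbf 1$, where all the $D_j$ are equal. Now $D_t$ is the sum of a strictly increasing function of $(x_t,x_{t+1},x_{t+2})$ and the term $\varepsilon|x_{t+3}-T(x_t,x_{t+1},x_{t+2})|$. Its unique minimiser under the stated bounds is $x^t$. The Kuhn–Tucker conditions give the nonnegative subgradient.

(iii) The same argument applies, because $T(-\mathbf 1)=-1$. □

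**Theorem 1.** *Consider the five-objective problem (5) with $\Phi=D$, $W=\{x\ge-\mathbf 1\}$ and $L=1$. Whichever normal vectors are used, a run from $x^0$ with full steps generates $x^0,x^1,\dots$ until it reaches the best compromise solution $-\mathbf 1$. If the machine halts, this takes finitely many iterations, but more than $\operatorname{time}(\nu)$. Otherwise the run converges to the nonoptimal solution $0$.*

**Proof.** The initial solution is efficient by Lemmas 1(i) and 3(ii). At $x^t\ne-\mathbf 1$, the component $N_t$ of (6) belonging to $x_t$ lies in $[3.9,4.1]$. The other three components belonging to $x$ lie in $[0,1.1]$, and the last component is $1$. Consequently

$$\theta\ge\frac{3.9^2}{8.2}>1.8,\qquad N_t-\theta=\frac{\sum_iN_i(N_t-N_i)}{\sum_iN_i}\ge\frac{2.9}{8.4}.$$

Thus $\mathrm df_t<-1/13$, while all other components of $\mathrm dF$ exceed $1/3$. Only $x_t$ is released.

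The move to $x^{t+1}$ decreases both $x_t$ and $D$, so it increases the last objective. It is therefore feasible in (3) whenever the permitted sacrifice is at least $a_t-a_{t+4}$, as it is for a full step. By Lemma 3(ii), $x^{t+1}$ is then the unique optimal solution. The conclusions follow from Lemmas 2 and 3(iii). □

**Corollary 1.** *For all sufficiently large $\rho$, the conclusions of Theorem 1 also hold for the strictly concave utility*

$$u=-\frac1{2\rho}\sum_{i=1}^5(\rho-f_i)^2$$

*under the nonlinear step-size rule of [15], which maximises $u$ along $\mathrm dF$ and halves the step if the resulting solution has lower utility.*

**Proof.** The gradient $\sigma=\mathbf 1-F/\rho$ tends to $\mathbf 1$ uniformly on $\Omega$. For large $\rho$, the signs of $\mathrm dF$ are therefore unchanged and $\mathrm df_t<-1/20$. The line search gives $\alpha=\rho$, which is a full step for $\rho\ge40$.

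A linear programme has a unique optimal solution at a vertex exactly when its objective vector is interior to the normal cone there. All problems (3) share one constraint matrix, so only finitely many such cones occur. Hence there is a single neighbourhood of $\mathbf 1$ in which all weights give the same unique solutions as in Theorem 1, and the same unique maximiser on $\Omega$. For large $\rho$ it contains every utility gradient on $\Omega$. The mean value theorem now shows that each step increases $u$, so that no halving occurs, and that $-\mathbf 1$ is the unique best compromise solution. □

**Remark 1.** A stationary solution of a concave utility on a polytope is optimal. Theorem 1 and Corollary 1 therefore contradict all three guarantees recalled in Section 1.

**Remark 2.** By Lemma 3, exact cyclic coordinate minimisation of $D$ on $\{x\ge-\mathbf 1\}$ generates the same sequence. Whether that method converges to the minimiser from a given rational point is thus undecidable for one fixed convex piecewise linear function of four variables.

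## 4. A lower bound for arbitrary step sizes and normal vectors

### 4.1. Construction of the problem

In the preceding problem a shorter step can stop where two of the $D_j$ are equal, and further normal vectors then become available. To cover all runs, we add a function $G$ that confines them and a function $E$ that detects short steps. The first is based on the following lemma, proved in Appendix A.

**Lemma 4.** *There are a constant $\gamma\in(0,0.01]$, a convex polygon $\Gamma$ in the plane $q_1+q_2+q_3=0$ with rational vertices $q^j$, and rational numbers $\vartheta^j$ with the following properties. The polygon contains $\frac13\mathbf 1-e_i$ for $i=1,2,3$. If $\vartheta(q)$ is obtained by interpolating the $\vartheta^j$ along the edges, every boundary point $q$ satisfies:*

*(i) $-0.81\le\min_iq_i\le-0.39$ and $\max_iq_i-\min_iq_i\ge1.15$;*

*(ii) $\gamma\le\vartheta(q)-\min_iq_i\le0.01$;*

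*(iii) for $0\le\xi\le\gamma$ and $v=(q-(\vartheta(q)+\xi)\mathbf 1)^+$, the point $q$ does not maximise $v^{\mathrm T}q'$ over $q'\in\Gamma$.*

Fix an integer $n\ge400/\gamma^2$. For $y\in\mathbb R^3$ and $z\in\mathbb R^n$, put

$$Z=\sum_rz_r,\qquad S=y_1+y_2+y_3+Z,\qquad H=\max_j\{(q^j)^{\mathrm T}y+\vartheta^jZ\},$$

$$G(y,z)=\max\{S+H,\ S/2+3H\}. \tag{9}$$

The variables $z_r$ serve only to control the threshold $\theta$.

Suppose $z=0$ and $y$ is not a multiple of $\mathbf 1$. Then $q^{\mathrm T}y$ is maximised over $\Gamma$ at a vertex or on an edge. Every subgradient of $G$ therefore has components

$$p_{y_i}=A+Bq_i,\qquad p_{z_r}=A+B\vartheta(q), \tag{10}$$

where $q$ is such a maximiser and $(A,B)$ lies on the segment from $(1,1)$ to $(1/2,3)$.

Next take variables $c_0,c_1,\mu$, with subscripts modulo $2$. Put $r_j=c_{j+1}-c_j/2$, and let $E(c,\mu)$ be the maximum of the four linear functions

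$$E_j^+=3c_j+\frac{r_j}8+\frac{9\mu}8,\qquad E_j^-=3c_j-\frac{r_j}{800}+\frac\mu8,\qquad j=0,1. \tag{11}$$

Define $c^t$ by $c^t_t=2^{-t}$ and $c^t_{t+1}=2^{-t-1}$. At $(c^t,0)$ the active pieces are $E_t^+$ and $E_t^-$, and $E=3\cdot2^{-t}$.

Finally let $w=(y,z,c,\mu,x)$ and

$$\Phi_0=G+E+D,\qquad \Phi_1=G+E+D_*+\mu-Z,\qquad \Phi=\max\{\Phi_0,\Phi_1,-2000\}. \tag{12}$$

The lower bounds defining $W$ are $-2000$ for each $y_i$ and $-1$ for all other variables. Both $G$ and $E$ dominate linear functions with positive coefficients in all their variables, so the sublevel sets of $\Phi$ in $W$ are bounded. Take $L\ge\max\{L_0,100\}$ in (5). The resulting problem has $n+11$ objectives and does not depend on $\nu$.

### 4.2. Confinement of all runs

A point of $W$ is called *confined* if

$$z=0,\qquad y\notin\mathbb R\mathbf 1,\qquad H\le S/4,\qquad \mu\le0.$$

Lemma 4 gives $H\ge S/3-y_i$ for all $i$ when $z=0$. At a confined point it follows that $H>0$, $S>0$ and $y_i\ge S/12>0$. Also $E\ge-25/8$ and $D\ge D_*\ge-3.1$ on $W$. Therefore

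$$\Phi=\Phi_0>-7\quad\text{at every confined point}. \tag{13}$$

By Lemma 3(iii), $\Phi_1<\Phi_0$ at a confined point unless both $x=-\mathbf 1$ and $\mu=0$.

**Lemma 5.** *Let $w$ be an efficient confined point with $\Phi_1(w)<\Phi_0(w)<10$. Choose any normal vector (6) and any step size, and let $N_z$ be the common value of the components belonging to $z$. Then $N_z<\theta<0.65$. Moreover, every optimal solution of (3) is confined, minimises $G$, $E$ and $D$ separately over (7), and has $\mu$ at its lower bound in (7).*

**Proof.** Near $w$ we have $\Phi=\Phi_0$, so (10) applies. Since $N\ge0$, Lemma 4(ii) gives $N_z\ge\min_iN_{y_i}+\gamma\ge\gamma$. Parts (i) and (ii) also give

$$N_z\le0.63,\qquad \max_iN_{y_i}-N_z\ge1.14.$$

All components of $N$ lie in $[0,6]$. By (4),

$$\theta-N_z=\frac{\sum_i N_i(N_i-N_z)}{\sum_iN_i}, \tag{14}$$

and only the eleven components outside $z$ contribute to the numerator. The largest $y$-component contributes at least $1.14^2$. Each of the other ten contributes at least $-N_z^2/4>-0.1$. Hence

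$$0<\theta-N_z\le\frac{400}{n\gamma}\le\gamma.$$

Thus every $z_r$ and at least one $y_i$ are protected. The vector of permitted sacrifices in $y$ is a positive multiple of the vector $v$ in Lemma 4(iii), with $\xi=(\theta-N_z)/B$.

We now minimise $G$ over (7), first with the additional restriction $z'=0$. Let $y'$ be any minimiser. By the Kuhn–Tucker conditions, $G$ has a subgradient $p'$ at $(y',0)$ whose $y$-components are nonnegative and vanish wherever the corresponding bound is slack. Some coordinate of $y'$ is positive, because it is protected.

Suppose $y'=\kappa\mathbf 1$. Then $\kappa>0$, only the first term of (9) is active, and all $y$-components of $p'$ are at least $0.19$. All three bounds are therefore tight, so $y$ is $\kappa\mathbf 1$ plus a positive multiple of $v$. The point $q$ in (10) then maximises $v^{\mathrm T}q'$ over $\Gamma$, contrary to Lemma 4(iii). Hence $y'\notin\mathbb R\mathbf 1$, and $p'$ also has the form (10).

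If $H>S/4$ at $(y',0)$, only the second term of (9) is active. Some $y$-component of $p'$ is then at most $1/2-3\times0.39<0$, which is impossible. So $H\le S/4$.

By Lemma 4(ii), the $z$-components of $p'$ exceed its smallest $y$-component and are thus positive. The subgradient inequality shows that allowing $z'\ge0$ does not lower the minimum, and that every minimiser still has $z'=0$.

Finally, $E$ is strictly increasing in $\mu$, so a minimiser has $\mu$ at its lower bound, which is nonpositive. Thus every minimiser of $\Phi_0$ over (7) is confined. By (13) and $\Phi\ge\Phi_0$, the two functions have the same minimisers over (7). Since $G$, $E$ and $D$ involve separate variables, Lemma 1(ii) completes the proof. □

### 4.3. The lower bound

Fix a rational $y^0\notin\mathbb R\mathbf 1$ with $H\le S/4$ and $G\le1$ at $(y^0,0)$. A slight perturbation of a small positive multiple of $\mathbf 1$ will do. Let $X^0(\nu)$ be the solution with

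$$w=(y^0,0,c^0,0,x^0).$$

It is confined, is computable from $\nu$, and has $0<\Phi\le5$. Let $u^*$ be the maximum utility.

**Theorem 2.** *For the MOLP problem defined by (5) and (12), with $u$ the sum of the objectives, $X^0(\nu)$ is efficient and the following hold.*

*(i) Every run from $X^0(\nu)$, whatever its normal vectors, step sizes and choices among optimal solutions of (3), satisfies*

$$u(X^t)-u(X^0)<0.01\,\big(u^*-u(X^0)\big)\qquad\text{for all } t\le\operatorname{time}(\nu).$$

*(ii) If the machine halts, some run from $X^0(\nu)$ with full steps reaches a best compromise solution.*

**Proof.** A confined solution at iteration $t$ is called *exact* if $(c,\mu,x)=(c^t,0,x^t)$. It is called *spoilt* if either $\mu<0$, or $\mu=0$, $x\ne-\mathbf 1$ and neither piece $E_j^-$ is active. Lemma 5 applies to spoilt members of a run and to exact members with $x^t\ne-\mathbf 1$.

*Efficiency and (ii).* At an exact solution, form a subgradient $p$ of $\Phi_0$ as follows. For $G$, take $(A,B)=(1,1)$ in (10). For $D$, take the nonnegative subgradient of Lemma 3(ii). For $E$, give $E_t^+$ and $E_t^-$ the weights $1/101$ and $100/101$, so that

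$$p_{c_{t+1}}=0,\qquad p_\mu=\tfrac18+\tfrac1{101}<0.14.$$

Then $p\ge0$, and in particular $X^0(\nu)$ is efficient.

If $x^t\ne-\mathbf 1$, Lemma 5 gives $0.19+1/L<\theta<0.65$ for this normal vector. Among the variables $c,\mu,x$, exactly $c_t$ and $x_t$ are released. For $c_{t+1}\ge2^{-t-1}$ we have

$$E(c,0)\ge3c_{t+1}+\max\{r_{t+1}/8,\ -r_{t+1}/800\}\ge3\cdot2^{-t-1}, \tag{15}$$

with equality throughout exactly at $c=c^{t+1}$. By (15) and Lemmas 3(ii) and 5, a full step produces the next exact solution.

If the machine halts, an exact solution with $x=-\mathbf 1$ is eventually reached. There $\Phi_1$ is active as well. Combine $p$, with weight $0.9$, and the subgradient of $\Phi_1$ that uses the same subgradients of $G$ and $E$, with weight $0.1$. The result is nonnegative, and its normal vector satisfies

$$0.09\le N_z\le\min_iN_{y_i}-0.09.$$

Eq. (14) again gives $\theta\le N_z+\gamma$, so all three $y_i$ are released. For a full step, (7) contains the point with $y=-2000\cdot\mathbf 1$ and all other variables unchanged. At this point $G=-3000$ and $\Phi=-2000$. By Lemma 1(ii), the next solution is optimal.

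*(i).* We show by induction that $X^t$ is exact or spoilt for $t\le h-4$, with $h$ as in Lemma 2.

Suppose $X^t$ is spoilt. If $\mu<0$, it remains negative by Lemma 5. Otherwise every normal vector has $N_\mu\ge9/8>\theta$, so $\mu$ is released and becomes negative. In both cases $X^{t+1}$ is spoilt.

Suppose $X^t$ is exact and $t+4<h$. If $\mu$ is released, $X^{t+1}$ is spoilt. If it is protected, then $\theta\ge N_\mu\ge1/8+1/L$. By (11) and Lemma 3(i), the variables $c_{t+1},x_{t+1},x_{t+2},x_{t+3}$ are then protected too. Both $N_{c_t}-\theta$ and $N_{x_t}-\theta$ lie in $[2,4]$. Hence, if $\Delta>0$ is the permitted sacrifice in $c_t$, that in $x_t$ is at least $\Delta/2$. There are two cases.

(a) If $\Delta\ge\frac34\,2^{-t}$, then $\Delta/2\ge a_t\ge a_t-a_{t+4}$ by Lemma 2(i). Both $c^{t+1}$ and $x^{t+1}$ satisfy the bounds in (7). By (15) and Lemma 3(ii), $X^{t+1}$ is exact.

(b) If $\Delta<\frac34\,2^{-t}$, consider the point $c_t=2^{-t}-\Delta$, $c_{t+1}=2^{-t-1}$, at which both bounds are tight. There $r_0,r_1>0$, so neither $E_j^-$ is active. Each $E_j^+$ has positive coefficients on both $c_0$ and $c_1$, so this point is the unique minimiser of $E(c,0)$ over (7). The protected coordinates of $x$ remain positive. Hence $X^{t+1}$ is spoilt.

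This completes the induction. By Lemma 5, $X^t$ is confined for all $t\le h-3$, and so for all $t\le\operatorname{time}(\nu)$. By (13), $\Phi$ has then decreased by less than $12$. Its initial value is positive and its minimum is $-2000$. Since $u=-L\Phi$, assertion (i) follows. □

**Corollary 2.** *For the fixed problem of Theorem 2:*

*(i) there is a rational efficient solution from which no run reaches, or has as a limit point, a stationary solution;*

*(ii) it is undecidable whether some run from a given rational efficient solution reaches a best compromise solution;*

*(iii) no computable function of the initial solution bounds the length of the shortest such run whenever one exists.*

**Proof.** For (i), take an input on which the machine does not halt. For (ii), a successful run from $X^0(\nu)$ exists exactly when the machine halts. A bound as in (iii) would be a computable bound on every finite $\operatorname{time}(\nu)$, and would therefore decide halting. □

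**Remark 3.** If the DM reports exact marginal rates of substitution, the interactive algorithm of [15] generates runs in the present sense. Theorem 2(i) then holds however the DM selects the step sizes from the trade-off tables.

## 5. Local region search with free weights

The general auxiliary model in [15, Eq. (4)] admits arbitrary positive weights, although the algorithm sets them equal to the utility gradient. The next result shows that the lower bound depends on this choice. The local regions are still calculated from the true gradient by (2). The proof enlarges a set of tied multipliers, in a manner reminiscent of least angle regression [3].

**Theorem 3.** *Consider any problem (1) with a linear utility $u=g^{\mathrm T}F$, $g>0$. From every efficient solution, a best compromise solution can be reached through efficient solutions in at most $k-1$ moves, without decreasing $u$. Each move goes to a suitable maximiser of a positively weighted sum of the objectives in the full-step local region of a suitable normal vector.*

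**Proof.** Every efficient solution $X$ of a MOLP problem has a strictly positive normal vector [8]. Scale it so that $N_i=g_i(1+\pi_i)$ with $\pi\ge0$. Put $\lambda=\max_i\pi_i$ and $I=\{i:\pi_i=\lambda\}$. If $|I|=k$, then $X$ is optimal. Otherwise $(1+\lambda)g^{\mathrm T}N>N^{\mathrm T}N$, so (2) releases every objective in $I$. The full-step local region therefore contains the feasible set of

$$\max\ u(X')+\kappa\sum_{i\in I}g_if_i(X')\quad\text{s.t. } X'\in\Omega,\quad g_if_i(X')\ge g_if_i(X)\ \ (i\notin I). \tag{16}$$

Let $\pi'$ denote an optimal multiplier vector for the last group of constraints. For $\kappa=\lambda$, the solution $X$ is optimal with multipliers $\pi_i<\lambda$. By compactness, there is a least $\kappa\in[0,\lambda]$ for which some $\pi'$ satisfies $\max_i\pi_i'\le\kappa$.

For this $\kappa$ we can arrange that $\max_i\pi_i'=\kappa$. This is immediate if $\kappa=0$. Otherwise take basic optimal dual solutions as the parameter increases to $\kappa$. They are bounded, since there are finitely many bases, and a limit point gives optimal multipliers with maximum at least $\kappa$. The set of optimal multipliers is convex, so equality is attained.

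Let $X'$ be optimal in (16), with $X'=X$ if $\kappa=\lambda$. Put $\pi_i'=\kappa$ for $i\in I$. Then $N_i'=g_i(1+\pi_i')$ defines a positive normal vector at $X'$, and the set of indices maximising $\pi_i'$ strictly contains $I$. In particular, $X'$ is efficient and maximises $(N')^{\mathrm T}F$ in the local region.

Let $U=u(X')-u(X)$ and $V=\sum_{i\in I}g_i(f_i(X')-f_i(X))$. Optimality gives $U+\kappa V\ge0\ge U+\lambda V$. If $\kappa<\lambda$, it follows that $V\le0$ and $U\ge0$. Repeat the construction with $N'$. After at most $k-1$ moves, $|I|=k$. □

**Remark 4.** Theorem 3 is an existence result, whose weights come from a parametric problem over $\Omega$. It shows that the local regions always admit a short route to the optimum in the linear case. In Theorem 2, every short route is lost by maximising the utility within each region.

## 6. An illustrative example

The mechanism of Theorem 1, without the machine, can be seen with three objectives. In (5), take $L=1$, $W=\{x\in\mathbb R^2:x\ge-\mathbf 1\}$ and

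$$\Phi(x)=\max\Big\{3x_1+\tfrac18|x_2-x_1/2|,\ \ 3x_2+\tfrac18|x_1-x_2/2|\Big\}.$$

At $x=(1,1/2)$ the normal vectors are $(4-\lambda/16,\ 1+\lambda/8,\ 1)$ with $|\lambda|\le1$. Each releases only $f_1$. Subject to $x_2\ge1/2$, the unique minimiser of $\Phi$ is $(1/4,1/2)$, and moving there increases $f_3$. By symmetry and homogeneity, full steps continue as in Table 1.

**Table 1.** Full-step iterations for the illustrative example

| $t$ | $(x_1,x_2)$ | $u$ | Released objective |
|---|---|---|---|
| 0 | $(1,\ 1/2)$ | $-3$ | $f_1$ |
| 1 | $(1/4,\ 1/2)$ | $-3/2$ | $f_2$ |
| 2 | $(1/4,\ 1/8)$ | $-3/4$ | $f_1$ |
| 3 | $(1/16,\ 1/8)$ | $-3/8$ | $f_2$ |

The utility increases at every iteration and tends to $0$, whereas the feasible point $(-1,-1)$ has utility $47/16$.

## 7. Concluding remarks

Gradient projection with local region search admits no computable iteration bound, even on a fixed linear problem with a known linear utility. Five objectives suffice for the prescribed step sizes. With a larger fixed number of objectives, neither a computable bound nor convergence can be recovered through the choice of step sizes and normal vectors. A general guarantee requires further assumptions on the problem or a change to the auxiliary problem, and Theorem 3 shows that a bound of $k-1$ is then possible in the linear case.

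These are worst-case results for specially chosen initial solutions in exact arithmetic. They do not describe typical performance, and they do not cover methods with a different subproblem, such as [17]. The smallest numbers of objectives for which Theorems 1 and 2 hold have not been determined.

## Appendix A. Proof of Lemma 4

Let

$$\omega(\varphi)=\big(\cos\varphi,\ \cos(\varphi-2\pi/3),\ \cos(\varphi+2\pi/3)\big).$$

This is a circle in the required plane, with $\|\omega\|^2=3/2$. Its smallest component lies in $[-1,-1/2]$, and its largest exceeds its smallest by at least $3/2$. The points $\frac13\mathbf 1-e_i$ lie on the circle $\frac23\omega$. On $I_0=[\pi/12,\pi/4]$ we have $\omega_1>\omega_2>\omega_3+0.4$ and $\dot\omega_3<-1/4$, where a dot denotes differentiation with respect to $\varphi$.

Choose a continuous $2\pi$-periodic function $\chi$ with $0\le\chi\le0.005$, positive exactly in the interior of $I_0$ (modulo $2\pi$). Choose a compact interval $I_1$ in that interior, and a smooth $2\pi$-periodic function $g$ with $\dot g<0$ outside $I_1$. For small $\eta>0$, put

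$$R=0.8+\eta g,\qquad q=R\omega,\qquad v=\big(q-(\min_iq_i+\chi)\mathbf 1\big)^+.$$

The curve $q$ is convex with positive curvature, and $\dot q_3<-0.1$ on $I_0$. Furthermore $v=q-(\min_iq_i)\mathbf 1-\chi\,(1,1,0)$. Since $\mathbf 1^{\mathrm T}\dot q=0$,

$$v^{\mathrm T}\dot q=\tfrac32R\dot R+\chi\dot q_3. \tag{A.1}$$

Outside $I_1$ the first term is negative and the second is nonpositive. On $I_1$ the first term is $O(\eta)$, and the second is at most a negative constant independent of $\eta$. Fix $\eta$ so small that (A.1) is negative everywhere, that (i) holds strictly, and that the curve encloses the circle $\frac23\omega$.

By compactness, there is $\gamma\in(0,0.001)$ such that $v^{\mathrm T}\dot q$ remains negative when $\chi$ is increased by any amount in $[0,4\gamma]$ in the definition of $v$. Put

$$\vartheta=\min_iq_i+\chi+2\gamma.$$

Then (ii) holds strictly on the curve.

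Inscribe a polygon, with vertices $q^j$ in order of increasing $\varphi$, and assign to them the corresponding values $\vartheta^j$. As the mesh tends to zero, the boundary points, the interpolated values and the unit edge directions approach those of the curve uniformly. For a sufficiently fine mesh, the polygon therefore contains the three required points in its interior and satisfies (i) and (ii) strictly. Moreover,

$$\big[(q-(\vartheta(q)+\xi)\mathbf 1)^+\big]^{\mathrm T}(q^{j+1}-q^j)<0 \tag{A.2}$$

for every $q$ on the edge from $q^j$ to $q^{j+1}$ and every $\xi\in[0,\gamma]$. These properties, and the convex position of the vertices, persist under a small perturbation to rational data.

Every boundary point $q$ lies on such an edge with $q\ne q^j$. For the vector $v$ in (iii), inequality (A.2) gives $v^{\mathrm T}q^j>v^{\mathrm T}q$. This proves (iii). □
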